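# The Degree of Lyapunov Certificates for Arbitrarily Many Kuramoto Oscillators on Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical all-to-all phase oscillators are studied on arcs of length $a<\pi$, with a trigonometric polynomial coupling $g$ that need not be odd. We assume that $(g(x)-g(0))/\tan(x/2)$ is positive on $[-a,a]$ and varies there by a factor of at most $\Lambda$. We give one explicit sum of pairwise terms that is a strict Lyapunov function for every number of oscillators. In the worst case over such couplings and all network sizes, the least degree of a pairwise Lyapunov function is $\frac12e^{-\pi/2}\Lambda+O_a(1)$. Terms involving a bounded number of oscillators cannot improve the linear order, and arbitrary trigonometric polynomials can gain at most a factor of order $\log\Lambda$. The largest $\Lambda$ that guarantees a monotone order parameter for all network sizes tends to $2e^2-1$ as $a\to0$.

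## 1 Introduction

In 1975, Kuramoto reduced the synchronization of weakly coupled oscillators to a model of phases interacting through a sine function [3]. The model has since been used for biological rhythms, Josephson arrays and power grids; see the survey [6]. Phase lags [4] and higher harmonics [5] make it more realistic. They also destroy the oddness of the coupling, and with it the potential that serves as a Lyapunov function.

Tripathi, Kudeyt, Gökçen, Şahin and Karabacak [1], building on [2], search for a replacement by semidefinite programming (SDP). Their certificate is a trigonometric polynomial that decreases while the phases lie on an arc. Its degree is chosen by the user, the matrices grow exponentially with the number $d$ of oscillators, and the examples have $d=3$. This raises a question: *how large must the degree be, and must it grow with $d$?*

The results we know do not answer it. For attractive coupling, synchronization itself follows from the classical decrease of the phase diameter [6, 7], but the diameter is not smooth. The sum of squares decreases along a linear consensus flow only for balanced weights [7], and switching consensus algorithms may have no quadratic Lyapunov function [8]. For switched linear systems the required degree is unbounded [9, 10]. For polynomial vector fields of fixed dimension, it is at most exponential in the ratio of a Lipschitz constant to the decay rate [11], and this order is attained [12].

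We answer the question in terms of the sector ratio $\Lambda$ of the coupling on an arc of length $a<\pi$. The function
$$\sum_{i<j}\sin^{2n}\frac{\theta_i-\theta_j}{2}$$
is a certificate for every $d$ and any number of harmonics once $n>\frac12e^{-\pi/2}\Lambda+\sec^2(a/2)$. Up to the additive term, no pairwise certificates of lower degree cover all such couplings and all $d$. The constant comes from a sharp inequality for two independent random variables. The lower bounds allow couplings with coefficients of any sign. For the narrower class of [1], on the arcs considered there, we show that degree one always suffices.

Sect. 2 fixes notation, and Sect. 3 describes the model and its certificates. In Sect. 4 we prove the sharp inequality and construct the certificate (Theorem 1). Sect. 5 contains the lower bounds for pairwise certificates (Theorem 2) and general ones (Theorem 3). Sect. 6 treats the order parameter (Theorem 4). Examples and concluding remarks follow in Sects. 7 and 8.

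## 2 Notations and Definitions

We write $x_+=\max\{x,0\}$, $\mathbf 1=(1,\dots,1)$, and
$$\kappa=e^{-\pi/2},\qquad \tau(x)=\tan(x/2).$$
For $x\in\mathbb R^d$, let $D(x)=\max_ix_i-\min_ix_i$. For $0<a<\pi$, the closed arc $\overline{\mathrm{Arc}}_d(a)\subset\mathbb T^d$ consists of the points having a lift $\theta\in\mathbb R^d$ with $D(\theta)\le a$. We always work with such a lift. A state is *synchronous* if $D(\theta)=0$. The order parameter is $Re^{\mathrm i\psi}=\frac1d\sum_je^{\mathrm i\theta_j}$.

A real trigonometric polynomial $V(\theta)=\sum_{\mathbf k}v_{\mathbf k}e^{\mathrm i\mathbf k\cdot\theta}$ is *shift-invariant* if all its frequencies satisfy $\mathbf k\cdot\mathbf 1=0$. Its *degree* is the largest value of $\frac12\|\mathbf k\|_1$ over its frequencies. Its *order* is the largest number of nonzero entries of a frequency. Polynomials of order two are called *pairwise*. They have the form $\sum_{i<j}U_{ij}(\theta_i-\theta_j)$, with degree $\max\deg U_{ij}$.

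## 3 Kuramoto Model with Sector-Bounded Coupling

After passing to a rotating frame and rescaling time, the model of $d\ge2$ identical oscillators is
$$\dot\theta_k=\frac1d\sum_{c=1}^dg(\theta_c-\theta_k),\qquad g(0)=0,\tag{1}$$
where $g$ is a real trigonometric polynomial with $L$ harmonics. The quotient $\gamma_g=g/\tau$ is again a trigonometric polynomial of degree at most $L$.

**Definition 1.** For $0<a<\pi$ and $\Lambda>1$, the class $\mathcal G(a,\Lambda)$ consists of all such $g$, with any $L$, for which $1\le\gamma_g\le\Lambda$ on $[-a,a]$.

Whenever $\gamma_g>0$ on $[-a,a]$, a rescaling of time puts $g$ in one of these classes. All arcs of length at most $a$ are then forward-invariant, since the leading oscillator has nonpositive velocity and the trailing one has nonnegative velocity.

Apart from the borderline case $\min\gamma_g=0$, this positivity is also necessary. Suppose that $\gamma_g(x)<0$ with $0<|x|\le a$, and place one oscillator at $0$ and the others at $x$. Their separation has derivative $\frac1dg(-x)-\frac{d-1}dg(x)$, so the arc of length $|x|$ is not invariant for large $d$.

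### 3.1 Certificates

**Definition 2.** A *certificate* for (1) on $\overline{\mathrm{Arc}}_d(a)$ is a shift-invariant real trigonometric polynomial $V$ with $V(\mathbf 0)=0$ and $\dot V<0$ at every nonsynchronous point of the arc.

This is the hypothesis of [1, Lemma 1], written in the original phases.

**Remark 1.** We require $\dot V<0$ only on the arc. The set $\mathcal D_r$ used in [1, Eq. (8)], as printed, contains the whole invariant circle $\theta_1=\dots=\theta_{d-1}$ of the phase-difference system. Every $V$ has two critical points on that circle, so $\dot V$ cannot be negative definite on $\mathcal D_r$. The differences $\theta_p-\theta_d$ must be constrained as well.

## 4 A Certificate for Any Number of Oscillators

The construction rests on the following inequality, which we prove with a Bellman function.

**Lemma 1.** *Every finite positive measure $\nu$ on $\mathbb R$ with compact support satisfies*
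$$\iint e^x(z-x)_+\,d\nu(x)\,d\nu(z)\le\kappa\,\nu(\mathbb R)\int e^x\,d\nu(x).\tag{2}$$
*Equality holds for a probability measure $\nu_*$ on $[0,\pi]$.*

*Proof.* By homogeneity, assume $\nu(\mathbb R)=1$. Put
$$t(x)=\nu((x,\infty)),\qquad h(x)=\int_x^\infty t=\int(z-x)_+\,d\nu(z).$$
By Fubini's theorem, $\int e^xh\,d\nu=\int e^xt(h-t)\,dx$ and $\int e^xd\nu=\int e^xt\,dx$. Hence (2) is equivalent to
$$J:=\int_{\mathbb R}e^x\,t\,(h-t-\kappa)\,dx\le0.$$

For $0\le s\le\pi$, define
$$\sigma(s)=\kappa e^{s/2}\sin\tfrac s2,\qquad \eta(s)=\int_0^s\sigma=\kappa+\kappa e^{s/2}\left(\sin\tfrac s2-\cos\tfrac s2\right).$$
Then $\sigma$ increases from $0$ to $1$, $\eta$ increases from $0$ to $1+\kappa$, and $2\sigma'=2\sigma+\kappa-\eta$. Define $B$ on $[0,\infty)$ by $B(\eta(s))=\sigma(s)^2$, and by $B(h)=h-\kappa$ for $h\ge1+\kappa$. Since $B'(\eta(s))=2\sigma'(s)$, the function $B$ is $C^1$. For $h>0$ it satisfies
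$$B'(h)+h-\kappa=\min_{0<t\le1}\left(t+\frac{B(h)}t\right).$$
Indeed, both sides equal $2\sqrt{B(h)}$ when $h\le1+\kappa$, and $1+B(h)$ otherwise.

Since $h'=-t$ almost everywhere, it follows that
$$e^xt(h-t-\kappa)\le e^x\bigl(B(h)-tB'(h)\bigr)=\frac{d}{dx}\bigl[e^xB(h(x))\bigr].$$
Where $t=0$, we have $h=0$ and both sides vanish. The function $e^xB(h(x))$ tends to $0$ at $\pm\infty$, so $J\le0$.

Equality holds if $t=\min\{1,\sqrt{B(h)}\}$ throughout. This is the case for the measure $\nu_*$ with tail $t(x)=\sigma(\pi-x)$ on $[0,\pi]$. ∎

**Theorem 1.** *Let $g\in\mathcal G(a,\Lambda)$, and let $n$ be an integer with*
$$\delta:=n-\sec^2\tfrac a2-\tfrac12e^{-\pi/2}\Lambda>0.$$
*For every $d\ge2$, the function $V_n=\sum_{i<j}\sin^{2n}\frac{\theta_i-\theta_j}2$ satisfies*
$$\dot V_n\le-\delta\,\tfrac a2\cot\tfrac a2\;V_n\qquad\text{on }\overline{\mathrm{Arc}}_d(a).$$
*In particular, $V_n$ is a pairwise certificate of degree $n$.*

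*Proof.* Put $U(x)=\sin^{2n}(x/2)$, so that $U'=nU/\tau$. Put also $n'=n-\sec^2(a/2)$ and $\xi=\log(U'/\tau)$ on $(0,a]$. Then
$$\xi'(x)=\left(n-\sec^2\tfrac x2\right)\cot\tfrac x2\ge n'\cot\tfrac x2 .$$
For $0<u\le w\le a$,
$$\frac{\sin(u/2)}{\sin(w/2)}=\cos\frac{w-u}2\left(1-\frac{\tau(w-u)}{\tau(w)}\right)\le\exp\left(-\frac{\tau(w-u)}{\tau(w)}\right).$$
Integrating the bound on $\xi'$ therefore gives
$$\xi(w)-\xi(u)\ge2n'\,\frac{\tau(w-u)}{\tau(w)}.\tag{3}$$

Along (1),
$$-d\,\dot V_n=\sum_{\theta_j>\theta_i}\sum_cU'(\theta_j-\theta_i)\bigl[g(\theta_c-\theta_i)-g(\theta_c-\theta_j)\bigr].\tag{4}$$
Write $g=g^++g^-$, where $g^+(x)=g(x_+)$. Let $S^+$ and $S^-$ be the corresponding parts of the right side of (4).

Fix $i$, put $u_j=\theta_j-\theta_i$, and let $I=\{j:u_j>0\}$. The contribution of $i$ to $S^+$ is
$$\sum_{j,c\in I}U'(u_j)\,g(u_c)-\sum_{j,c\in I}U'(u_j)\,g\bigl((u_c-u_j)_+\bigr).$$
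The first sum is at least $T_i:=\sum_{j,c\in I}U'(u_j)\tau(u_c)$. By $g\le\Lambda\tau$ and (3), the second is at most
$$\frac{\Lambda}{2n'}\sum_{j,c\in I}\tau(u_j)\tau(u_c)\,e^{\xi(u_j)}\bigl(\xi(u_c)-\xi(u_j)\bigr)_+\le\frac{\kappa\Lambda}{2n'}\,T_i .$$
The last step is Lemma 1 for the measure with masses $\tau(u_j)$ at the points $\xi(u_j)$. As $1-\kappa\Lambda/(2n')=\delta/n'$, we obtain
$$S^+\ge\frac\delta{n'}\sum_{\theta_j>\theta_i}\sum_cU'(\theta_j-\theta_i)\,\tau\bigl((\theta_c-\theta_i)_+\bigr).$$

The substitution $\theta\mapsto-\theta$, $g(x)\mapsto-g(-x)$ preserves $\mathcal G(a,\Lambda)$ and exchanges $S^+$ with $S^-$. So $S^-$ satisfies the same bound with $(\theta_j-\theta_c)_+$ in place of $(\theta_c-\theta_i)_+$. These two positive parts add up to at least $\theta_j-\theta_i$, and $\tau(x)\ge x/2$ for $0\le x<\pi$. Hence
$$-\dot V_n\ge\frac\delta{n'}\sum_{\theta_j>\theta_i}\frac{\theta_j-\theta_i}2\,U'(\theta_j-\theta_i)\ge\frac{\delta n}{n'}\,\frac a2\cot\frac a2\;V_n .$$
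Since $n>n'$, the claim follows. ∎

**Remark 2.** The hypothesis can be checked by an SDP whose size does not depend on $d$. A trigonometric polynomial of degree $L$ is nonnegative on $[-a,a]$ exactly when it equals $S_0+(\cos x-\cos a)S_1$, where $S_0,S_1$ are sums of squares with Gram matrices of sizes $L+1$ and $L$ [13, Ch. 1]. Imposing this on $c\gamma_g-1$ and $\Lambda-c\gamma_g$, with unknowns $c\ge0$ and $\Lambda$, gives the least sector ratio.

## 5 Lower Bounds on the Degree

Throughout this section, $\lambda=\Lambda-1$. The certificates may depend on both $g$ and $d$.

### 5.1 Reduction to Homogeneous Polynomials

The next lemma turns certificates for individual couplings into one inequality. It uses a compactness argument of the kind found in [9].

**Lemma 2.** *Fix $d\ge3$. Suppose that every $g\in\mathcal G(a,\Lambda)$ has a certificate on $\overline{\mathrm{Arc}}_d(a)$ of degree at most $n$ and order at most $b$. Then there is a homogeneous polynomial $P$ on $\mathbb R^d$ of even degree $m\le4n$, invariant under translation by $\mathbf 1$ and positive outside $\mathbb R\mathbf 1$, such that*
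$$\frac\lambda d\sum_{i,j}\bigl[(x_j-x_i)\,\partial_iP(x)\bigr]_+\le mP(x)\qquad(x\in\mathbb R^d).\tag{5}$$
*Each monomial of $P$ involves at most $b$ variables. If $b=2$, then $m\le2n$, and one may take $P=\sum_{i<j}(x_i-x_j)^m$.*

*Proof.* Choose a dense sequence $(x^k,A^k)$ in $\mathbb R^d\times[1,\Lambda]^{d\times d}$ such that, for each $k$, the differences $x^k_j-x^k_i$ with $i\ne j$ are distinct. Choose $\varepsilon_k\downarrow0$ so quickly that all the numbers $y^k_{ij}=\varepsilon_k(x^k_j-x^k_i)$, $i\neq j$, are distinct and lie in $(-a,a)$.

By Weierstrass approximation, for each $N$ there is a trigonometric polynomial $\gamma_N$ such that

- $\gamma_N(\pi)=0$ and $1\le\gamma_N\le\Lambda$ on $[-a,a]$;
- $|\gamma_N(y^k_{ij})-A^k_{ij}|\le1/N$ for $k\le N$.

Then $\gamma_N\tau$ is a trigonometric polynomial in $\mathcal G(a,\Lambda)$. The certificates of these couplings lie in a fixed finite-dimensional space. After normalization, a subsequence converges to some $V\ne0$ with $V(\mathbf 0)=0$ and
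$$\sum_{i\ne j}A^k_{ij}\,\tau(y^k_{ij})\,\partial_iV(\varepsilon_kx^k)\le0\qquad\text{for all }k.$$

Let $P$ be the lowest nonzero homogeneous Taylor term of $V$ at $\mathbf 0$, and let $m$ be its degree. It is translation-invariant, and its monomials involve at most $b$ variables. Divide the last inequality by $\varepsilon_k^m$ and use density. This gives
$$\sum_{i,j}A_{ij}(x_j-x_i)\,\partial_iP(x)\le0$$
for all $x$ and all $A\in[1,\Lambda]^{d\times d}$. When every $A_{ij}=1$, the sum equals $-dmP$ by Euler's identity. Raising $A_{ij}$ to $\Lambda$ for the positive summands yields (5). In particular, $P\ge0$ and $m$ is even.

*Positivity.* For any $c\in[\min_jx_j,\max_jx_j]$, inequality (5) gives $(c-x_i)\partial_iP\le CP$, with $C$ independent of $x$ and $c$. These $d$ terms sum to $-mP$, so each is at most $C'P$ in absolute value. Taking for $c$ the endpoint farther from $x_i$ gives $|\partial_iP|\le2C'P/D$. The set $\mathbb R^d\setminus\mathbb R\mathbf 1$ is connected and $P\not\equiv0$, so Grönwall's inequality shows that $P$ has no zero there.

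*Degree.* Let $\mathbf k^*$ be a frequency of $V$ with the largest $\ell^1$ norm, and put
$$q(\mathbf k)=\prod_i\ \prod_{\substack{j\in\mathbb Z,\ |j|\le|k_i^*|\\ j\ne k_i^*}}(k_i-j).$$
If $\mathbf k\in\mathbb Z^d$ and $q(\mathbf k)\ne0$, then for each $i$ either $k_i=k_i^*$ or $|k_i|>|k_i^*|$. So $q$ vanishes at all frequencies of $V$ except $\mathbf k^*$, and $q(-\mathrm i\nabla)V(\mathbf 0)\ne0$. Hence $m\le\deg q\le4n$.

*The pairwise case.* Here $P=\sum_{i<j}c_{ij}(x_i-x_j)^m$. If $c_{ij}\neq0$, then $U_{ij}''(\theta_i-\theta_j)=-\partial_i\partial_jV$ is nonzero and vanishes to order at least $m-2$ at the origin. It has at most $2n$ frequencies, so that order is at most $2n-1$. As $m$ is even, $m\le2n$. Finally, averaging $P$ over permutations, as in [8], preserves (5) and positivity. ∎

### 5.2 Pairwise Certificates

Let $N_2(a,\Lambda)$ be the least $n$ such that, for every $d$, every $g\in\mathcal G(a,\Lambda)$ has a pairwise certificate of degree at most $n$ on $\overline{\mathrm{Arc}}_d(a)$.

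**Theorem 2.** *There is an absolute constant $C$ such that, for all $0<a<\pi$ and $\Lambda>1$,*
$$\tfrac12e^{-\pi/2}\Lambda-C\le N_2(a,\Lambda)\le\tfrac12e^{-\pi/2}\Lambda+\sec^2\tfrac a2+1 .$$

*Proof.* The upper bound is Theorem 1. For the lower bound, Lemma 2 gives one even $m\le2N_2$ such that $\sum_{i<j}(x_i-x_j)^m$ satisfies (5) for infinitely many $d$. Empirical measures approximate every compactly supported law. Hence, for independent $X,Y,Z$ with any such common law,
$$\lambda\,\mathbb E\bigl[(Z-X)\Phi(X)\bigr]_+\le\tfrac12\,\mathbb E(X-Y)^m,\qquad \Phi(x):=\mathbb E(x-Y)^{m-1}.\tag{6}$$

Take the law with mass $p$ at $0$ and mass $1-p$ distributed according to a probability measure $\rho$ on $[1,1+w]$. On that interval, $\Phi(x)\ge(p-w^{m-1})x^{m-1}$. The right side of (6) is at most $(1-p)(p+w^m)\mathbb E_\rho X^m$. Therefore
$$\lambda(1-p)(p-w^{m-1})\,\mathbb E_\rho\bigl[X^{m-1}(Z-X)_+\bigr]\le(p+w^m)\,\mathbb E_\rho X^m.\tag{7}$$

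If $m\le6$, choose $p=\frac12$, $w=\frac14$, and $\rho$ uniform on $\{1,\frac54\}$. Then (7) bounds $\lambda$ by an absolute constant.

If $m\ge8$, choose $p=1/m$ and $w=\frac12$, and let $\rho$ be the image of $\nu_*$ under $x\mapsto e^{x/m}$. This is allowed because $e^{\pi/8}<\frac32$. We have $X^{m-1}(Z-X)\ge X^m\log(Z/X)$, so the equality case of Lemma 1 gives
$$\mathbb E_\rho\bigl[X^{m-1}(Z-X)_+\bigr]\ge\frac\kappa m\,\mathbb E_\rho X^m.$$
Now (7) yields
$$\kappa\lambda\le\frac{m\,(1+m2^{-m})}{(1-1/m)(1-m2^{1-m})}\le m+3\le2N_2+3.\qquad∎$$

### 5.3 Certificates of Higher Order

We use Harris's Markov inequality [14]. Let $H$ be a real homogeneous polynomial of degree $j\ge1$ on a real normed space, with $|H(y)|\le\|y\|^j$. Then the derivative of $H$ at $y$ has norm at most $Cj\log(j+1)\|y\|^{j-1}$, where $C$ is absolute.

**Theorem 3.** *Let $\Lambda\ge2$ and fix $d\ge3$. Suppose that every $g\in\mathcal G(a,\Lambda)$ has a certificate of degree at most $n$ on $\overline{\mathrm{Arc}}_d(a)$.*

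*(i) If these certificates have order at most $b$ and $d\ge b+2$, then $n\ge c_b\Lambda$, where $c_b>0$ depends only on $b$.*

*(ii) Without any restriction on the order, $n\ge c\Lambda/\log\Lambda$, where $c>0$ is absolute.*

*Proof.* Since $n\ge1$, we may assume that $\Lambda$ is large. Take $P$ and $m$ from Lemma 2. It suffices to bound $m$ from below.

Split the indices into three groups, each of size at least $\varsigma d$, and put $\ell=\varsigma\lambda\ge1$. Let $Q(y_1,y_2,y_3)$ be the restriction of $P$ to vectors that are constant on each group. By (5),
$$\ell\,(y_s-y_r)\,\partial_rQ\le mQ\qquad(r\ne s).\tag{8}$$
Put $f(t)=Q(0,t,1)>0$ for $0\le t\le1$. At $(0,t,1)$,
$$\partial_1Q=-mf-(1-t)f',\qquad\partial_2Q=f',\qquad\partial_3Q=mf-tf'.$$
Thus (8) gives $\ell(1-t)f'\le mf$, $-\ell tf'\le mf$, $tf'\le2mf$ and $-(1-t)f'\le2mf$. Together these imply
$$\frac{|f'(t)|}{f(t)}\le m\min\left\{4,\ \frac1{\ell\min\{t,1-t\}}\right\}.\tag{9}$$
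The same bound holds for every ordering of the three groups.

(i) Split the indices into groups $G_0,\dots,G_{b+1}$, each of size at least $d/(2b+4)$, and take $\varsigma=1/(2b+4)$. For $S\subseteq\{1,\dots,b+1\}$, let $x_S$ equal $0$ on $G_0$, equal $1$ on the groups indexed by $S$, and equal $1-1/m$ elsewhere. Every monomial of $P$ omits one of $G_1,\dots,G_{b+1}$, so
$$\sum_S(-1)^{|S|}P(x_S)=0.$$
Normalize $P(x_S)=1$ for the full set $S$. By homogeneity, $P(x_\emptyset)=(1-1/m)^m\le1/e$. For all other $S$, (9) gives
$$|\log P(x_S)|\le\epsilon:=\int_0^1\min\left\{4,\frac m{\ell u}\right\}du.$$
Since $\sum_S(-1)^{|S|}=0$, it follows that $1-1/e\le2^{b+1}(e^\epsilon-1)$. But $\epsilon\to0$ as $m/\ell\to0$. So $m/\ell$ is bounded below in terms of $b$ alone.

(ii) Take $\varsigma=1/5$. We may assume $m\le\Lambda/\log\Lambda$. Below, $C$ denotes absolute constants.

By (9), the oscillation of $\log f$ is at most $\frac{2m}\ell(1+\log2\ell)\le C$. The six orderings cover $\mathbb R^3$, and neighbouring ones share a boundary. After multiplying $Q$ by a constant, we therefore have
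$$C^{-1}D^m\le Q\le CD^m,\qquad|\partial_2Q|\le CmD^{m-1}.$$
Apply Harris's inequality to $\partial_2Q$ on $\mathbb R^3/\mathbb R\mathbf 1$, normed by $D$. It gives $|\partial_2^2Q|\le Cm^2(\log m)D^{m-2}$.

Let $h=4/\ell\le\frac12$, and put $F(t)=(\partial_2Q/Q)(0,t,1)$. For $|t-1|\le h$ we have $1\le D\le1+h$, so $|F'|\le Cm^2\log m$.

By (8), $F(1-h)\le m/4$. At $(0,1+h,1)$, (8) gives $\partial_3Q\le mQ/4$. Euler's identity $(1+h)\partial_2Q+\partial_3Q=mQ$ then gives $F(1+h)\ge m/2$. Hence $m/4\le Chm^2\log m$, and so $\Lambda\le Cm\log m\le Cm\log\Lambda$. ∎

## 6 Certificates of Degree One

The simplest candidate is $1-R^2=4V_1/d^2$. Part (i) below covers all the couplings and arcs of [1, Theorem 1], where $La<\pi-2\max_l|\beta_l|$.

**Theorem 4.** *(i) Let $g(x)=\sum_{l=1}^L\alpha_l[\sin(lx+\beta_l)-\sin\beta_l]$, where $\alpha_l>0$ and $la<\pi-2|\beta_l|$ for each $l$. Then $1-R^2$ is a certificate on $\overline{\mathrm{Arc}}_d(a)$ for every $d$.*

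*(ii) The same conclusion holds for every $g\in\mathcal G(a,\Lambda)$ if $a<\pi/2$ and $\Lambda<(2e^2-1)\cos a$.*

*(iii) If $\Lambda>2e^2-1$, then for every $a$ and all sufficiently large $d$, some $g\in\mathcal G(a,\Lambda)$ has no certificate of degree one.*

*Proof.* On the arc, $R>0$ and the angles $x_j=\theta_j-\psi$ lie in $[-a,a]$. Moreover,
$$\sum_j\sin x_j=0,\qquad\dot R=-\frac1d\sum_j\dot\theta_j\sin x_j.$$

(i) Since $\dot R$ is linear in $g$, it suffices to treat $g(x)=\sin(lx+\beta)-\sin\beta$. If $l=1$, then $\dot\theta_j=R\sin(\beta-x_j)-\sin\beta$, and
$$\dot R=\frac{2R}d\sum_j\sin x_j\,\sin\frac{x_j}2\,\cos\left(\frac{x_j}2-\beta\right).$$
This is positive at nonsynchronous states, because $a/2+|\beta|<\pi/2$.

Let $l\ge2$, so that $a<\pi/2$. Use the identity (4) with $U'=\sin$. For a pair at distance $w>0$, the terms with $c\in\{i,j\}$ contribute $2\sin w\sin(lw)\cos\beta>0$. The remaining terms group into triples. A triple with consecutive gaps $u,v$ and $w=u+v>0$ contributes
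$$H=\sin w\,[g(u)-g(-v)]+\sin u\,[g(w)-g(v)]+\sin v\,[g(-u)-g(-w)].$$
Put $p=lu/2$, $q=lv/2$ and $\beta_*=\pi/2-p-q$, so that $|\beta|<\beta_*<\pi/2$. The expression $H$ is linear in $(\cos\beta,\sin\beta)$ and invariant under $(u,v,\beta)\mapsto(v,u,-\beta)$. It is therefore enough to check $H\ge0$ at $\beta=\beta_*$.

There the three brackets equal $2\sin(p+q)\sin2q$, $-2\sin p\sin q$ and $2\sin q\sin(3p+2q)$. Thus
$$H=2\sin q\,\Bigl[(\sin w-\sin u)\sin p+(\sin w-\sin v)\sin(p+2q)+2\sin v\sin(2p+2q)\cos p\Bigr].$$
Every term is nonnegative, since $w<\pi/2$ and $p+q<\pi/2$.

(ii) Put $s_j=\sin x_j$. The identity $\tau(x_c-x_j)=(s_c-s_j)/(\cos x_c+\cos x_j)$ gives
$$2\dot R=\frac1{d^2}\sum_{j,c}A_{jc}\,s_j(s_j-s_c),\qquad1\le A_{jc}\le1+\mu:=\Lambda/\cos a .$$
Let $S,S'$ be independent with the empirical law of the $s_j$, which has mean zero. Then
$$2\dot R\ge W_\mu:=\mathbb ES^2-\mu\,\mathbb E[S(S'-S)]_+.$$

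At a nonsynchronous state, $p=\mathbb P(S>0)\in(0,1)$. Let $f_1$ on $[0,p]$ and $f_2$ on $[0,1-p]$ be the decreasing rearrangements of $S_+$ and $(-S)_+$. They have a common integral $M>0$, and
$$\mathbb E[S(S'-S)]_+=\sum_{r=1}^2\int f_r(t)\int_0^t\bigl(f_r(u)-f_r(t)\bigr)\,du\,dt=M^2-\sum_{r=1}^2\int tf_r^2\,dt .$$
By the Cauchy–Schwarz inequality and the convexity of $p\mapsto1/\log(1+\mu p)$,
$$\begin{aligned}W_\mu&=\sum_{r=1}^2\int(1+\mu t)f_r^2\,dt-\mu M^2\\&\ge\mu M^2\left[\frac1{\log(1+\mu p)}+\frac1{\log(1+\mu(1-p))}-1\right]\ge\mu M^2\left[\frac2{\log(1+\mu/2)}-1\right].\end{aligned}$$
The last expression is positive when $1+\mu<2e^2-1$.

(iii) Both inequalities above are equalities for the symmetric law with $p=\frac12$ and $f_1=f_2=1/(1+\mu t)$. Taking $\mu=\Lambda-1$, this law has $W_\mu<0$.

Certificates of degree one are pairwise. If they existed for all $g\in\mathcal G(a,\Lambda)$ and infinitely many $d$, then Lemma 2 would give (6) with $m=2$. For centred laws, that inequality is $W_\mu\ge0$, a contradiction. ∎

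## 7 Examples

The first example comes from [1]. The second shows that $\Lambda$ cannot be replaced by the number of harmonics in Theorem 2.

**Example 1.** The coupling $4\sin(x+\pi/8)+2\sin(2x-\pi/4)$ is considered in [1] for three oscillators and arcs shorter than $\pi/4$. By Theorem 4(i), the order parameter certifies those arcs for every $d$.

After subtracting the value at $0$,
$$\tfrac14\gamma_g(x)=(1+\cos x)\left(\cos\tfrac\pi8+\cos\left(x-\tfrac\pi4\right)\right)-\sin\tfrac\pi8\,\sin x .$$
On $[0,\pi/2]$ this lies between $1$ and $3.85$. On $[-\pi/2,0]$ it is at most $3.65$ and at least $0.216(1+\cos x+|\sin x|)>0.43$. So we may take $\Lambda=9$ for $a=\pi/2$. Since $2+9\kappa/2<3$, the function $V_3$ certifies the arc of length $\pi/2$ for every $d$.

**Example 2.** Fix $0<a<\pi$, put $s=a/4$, and let
$$g_\varepsilon(x)=\sin x\,\Bigl[\varepsilon+\prod_{z\in\{-s,\pm3s,\pm4s\}}\bigl(1-\cos(x-z)\bigr)\Bigr].$$
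For $\varepsilon>0$, this coupling has six harmonics and $\gamma_{g_\varepsilon}>0$ on $[-a,a]$. We claim that no single degree suffices for pairwise certificates for all $\varepsilon>0$ and all $d$.

Suppose otherwise. Symmetrize and normalize the certificates, and let $\varepsilon=1/d\to0$ along a subsequence. This gives a nonconstant even trigonometric polynomial $U$ such that, with $g=g_0$,
$$\sum_ip_i\Bigl(\sum_jp_jU'(x_i-x_j)\Bigr)\Bigl(\sum_jp_j\,g(x_j-x_i)\Bigr)\le0$$
for all masses $p_i>0$ at points $x_i\in[0,a]$. We test three configurations.

1. Two equal masses show that $U'\ge0$ on $[0,a]$.
2. With masses $p,q,r$ at $0,3s,4s$, only the middle point moves, and its velocity is $rg(s)>0$. Hence $pU'(3s)\le rU'(s)$. Letting $r\to0$ gives $U'(3s)=0$.
3. Place the masses at $0,u,3s$, put $v=3s-u$, divide by $q$, and let $q\to0$. This gives $(pU'(u)-rU'(v))(pg(-u)+rg(v))\le0$ for all $p,r>0$.

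For all but finitely many $u\in(0,3s)$, the second factor in step 3 changes sign as $p/r$ varies. The first must vanish at the same ratio, so $U'(u)g(v)=-U'(v)g(-u)$. Exchanging $u$ with $v$ and multiplying the two identities gives
$$U'(u)U'(v)\bigl[g(u)g(v)-g(-u)g(-v)\bigr]=0 .$$
The bracket is nonzero at $u=s$. By analyticity $U'\equiv0$, a contradiction.

## 8 Concluding Remarks

For sector-bounded couplings on arcs shorter than $\pi$, the degree of a synchronization certificate need not grow with the number of oscillators. An explicit pairwise function works for all network sizes, and its degree is optimal among pairwise certificates, in the worst case, up to an additive constant depending on $a$. Its hypothesis can be checked by an SDP with blocks of size at most $L+1$.

Two questions remain open. For certificates of unrestricted order, Theorems 1 and 3 leave a gap between $\Lambda/\log\Lambda$ and $\Lambda$. We also do not know whether their degree can be bounded in terms of $L$ and $a$ alone, which Example 2 rules out for pairwise certificates.

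## References

[1] S. Tripathi, M. Kudeyt, A. Gökçen, S. Şahin, Ö. Karabacak. Semidefinite programming certificates for synchronization of Kuramoto oscillators on arcs. arXiv:2606.03591, 2026.

[2] S. Tripathi, M. Kudeyt, A. Gökçen, F. İlhan, S. Şahin, Ö. Karabacak. Certification of stability for systems of coupled phase oscillators. *Nonlinear Anal. Hybrid Syst.* 61:101739, 2026.

[3] Y. Kuramoto. Self-entrainment of a population of coupled non-linear oscillators. In *Int. Symp. on Mathematical Problems in Theoretical Physics*, 420–422. Springer, 1975.

[4] H. Sakaguchi, Y. Kuramoto. A soluble active rotator model showing phase transitions via mutual entrainment. *Prog. Theor. Phys.* 76:576–581, 1986.

[5] H. Daido. Order function and macroscopic mutual entrainment in uniformly coupled limit-cycle oscillators. *Prog. Theor. Phys.* 88:1213–1218, 1992.

[6] F. Dörfler, F. Bullo. Synchronization in complex networks of phase oscillators: a survey. *Automatica* 50:1539–1564, 2014.

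[7] L. Moreau. Stability of continuous-time distributed consensus algorithms. arXiv:math/0409010, 2004.

[8] A. Olshevsky, J. N. Tsitsiklis. On the nonexistence of quadratic Lyapunov functions for consensus algorithms. *IEEE Trans. Autom. Control* 53:2642–2645, 2008.

[9] P. Mason, U. Boscain, Y. Chitour. Common polynomial Lyapunov functions for linear switched systems. *SIAM J. Control Optim.* 45:226–245, 2006.

[10] A. A. Ahmadi, R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Anal. Hybrid Syst.* 21:118–129, 2016.

[11] M. M. Peet, A. Papachristodoulou. A converse sum of squares Lyapunov result with a degree bound. *IEEE Trans. Autom. Control* 57:2281–2293, 2012.

[12] Y. Zhao, T. Zhao, T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

[13] B. Dumitrescu. *Positive Trigonometric Polynomials and Signal Processing Applications*, 2nd ed. Springer, 2017.

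[14] L. A. Harris. A Bernstein–Markov theorem for normed spaces. *J. Math. Anal. Appl.* 208:476–486, 1997.
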